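# The remainder in the inner Steiner formula and a conjecture of Matheron

Claude

*Autonomous unpublished manuscript*

**Abstract** The mean number of Poisson points in an outer shell of a convex body $K\subset\mathbb R^d$ is a polynomial in the width of the shell. For inner shells the polynomial persists up to the interior reach of $K$, and beyond it there may be a remainder. We determine all functions which occur as this remainder on an interval $[0,\rho]$, with $\rho$ less than the inradius. For $d\ge3$ each of them, including zero, occurs for a body of interior reach $0$. This disproves Matheron's conjecture that the alternating Steiner formula for the volume forces a Minkowski summand. The conjecture in fact fails for every gauge body with interior points and every $d\geq 3$, even if the formula is assumed up to the inradius for all quermassintegrals except the one of degree one. We also give lower bounds for inference from the distances of Poisson points to $\partial K$.

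**Keywords** Convex body · Inner parallel body · Steiner formula · Interior reach · Support measure · Cap body · Poisson point process

## 1 Introduction

Suppose that a Poisson process $\Psi_n$ in $\mathbb R^d$, $d\ge2$, has intensity $nc_-$ on a convex body $K$ and intensity $nc_+$ elsewhere. Khmaladze and Weil (2008) described $\Psi_n$ near $\partial K$ through the support measures $\Theta_j(K;\cdot)$, and they estimated these measures by counting points in shells outside $K$. Their estimators rest on the Steiner formula. For the total masses $\Theta_j(K)$ it says that the parallel body $K_t=K+tB$, with $B$ the unit ball and $t\geq0$, has volume

$$p_K(t)=\mu_d(K)+\frac1d\sum_{j=1}^d\binom dj t^j\,\Theta_{d-j}(K).\tag{1}$$

The inner parallel body $K_{-t}=\{z:z+tB\subset K\}$ has volume $p_K(-t)$ as long as $t$ does not exceed the *interior reach* $r(K)$, the largest $r$ with $K_{-r}+rB=K$. The same restriction appears in Lemma 1 of Khmaladze and Weil, on the support measures of parallel bodies. We ask how far it can be relaxed. Which functions occur as the *remainder*

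$$D_K(t)=\mu_d(K_{-t})-p_K(-t),\tag{2}$$

and can the remainder vanish identically when $r(K)=0$?

Section 2 contains the geometric tools. In Sect. 3 we show that, for $d\ge3$ and on intervals $[0,\rho]$ below the inradius, the remainders are exactly the functions with $D(0)=D'(0)=0\le D''(0+)$ for which $D'$ is Lipschitz and semiconvex. Each of them belongs to a body with $r(K)=0$.

In Sect. 4 we construct, again for $d\ge3$, a body with $C^1$ boundary and $r(K)=0$ whose inner and outer parallel bodies all have the same intrinsic volumes of orders $2,\dots,d$ as those of a *sausage*, the sum of a segment and a ball. Apart from the smoothness, this works with any convex body in place of $B$. A local version shows which cases of the lemma of Khmaladze and Weil need the reach.

Section 5 returns to $\Psi_n$. For $d\ge3$, the law of the signed distances of the points to $\partial K$ does not determine $r(K)$. If only the inner distances are observed, the minimax mean square error for the surface area is of order $n^{-2/3}$, over bodies lying between $B$ and a large fixed ball. Outer shells give $n^{-1}$.

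The question of a vanishing remainder goes back to Matheron (1978). He proved that a convex body $E$ is a summand of $K$ if the alternating Steiner formulas relative to $E$ hold on $[0,1]$ for all quermassintegrals. He conjectured that the formula for the volume alone suffices, and moreover that the remainder is always non-negative. He proved both statements in the plane. Hernández Cifre and Saorín (2010) disproved the inequality. As far as we know, the first statement has remained open, and our examples answer it negatively for every $E$ and every $d\geq3$. Scholtes (2013) did derive positive reach from an alternating formula, but he requires it for the parallel sets of $K$ as well. The corresponding problem for outer parallel sets, whether polynomial volume implies convexity, is treated by Heveling et al. (2004) and Hug et al. (2006).

Several ingredients are classical. The mixed volumes of cap bodies go back to Minkowski and Favard (see Schneider, 1993, Sect. 6.6). Minkowski integrals of tangential bodies appear in the study of inner parallel bodies in Sangwine-Yager (1978). The concavity used for the necessary condition in Sect. 3 is also the basis of Larson (2016). What we add is a cancellation. In $\mathbb R^3$, a conical vertex of the inner parallel bodies contributes negatively to $D_K$, and a long edge contributes positively. The edge can be made to sharpen at exactly the speed which balances the vertex.

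## 2 Parallel bodies and cap bodies

A convex body is a compact convex set with interior points. We use Schneider (1993) for standard facts on support functions $h_K$, mixed volumes $V$ and support measures. Orthogonal projection onto a subspace $H$ is written $K|H$.

Let $E$ be a convex body, the *gauge*, with the origin in its interior. For $t\ge0$ put $K_t=K+tE$ and $K_{-t}=\{z:z+tE\subset K\}$. The *inradius* $r^*$ is the largest $t$ with $K_{-t}\neq\emptyset$. The body $tE$ is a summand of $K$ if and only if $K_{-t}+tE=K$. The quermassintegrals $v_j(K)=V(K[j],E[d-j])$, $j=0,\dots,d$, satisfy

$$v_j(K_t)=\sum_{i=0}^j\binom ji t^{j-i}v_i(K)\tag{3}$$

for $t\ge0$, and also for $t<0$ if $|t|E$ is a summand of $K$.

Now let $E=B$, so that $\Theta_j(K)=d\,v_j(K)$. The support measures are concentrated on the normal bundle $\mathrm{Nor}(K)$, the set of pairs $(x,u)$ with $u$ an outer unit normal at $x\in\partial K$. The second marginal of $\Theta_0(K;\cdot)$ is spherical Lebesgue measure. If two support functions agree on an open set $U\subset S^{d-1}$, then so do the support sets in the directions $u\in U$. Hence the normal bundles and the support measures agree on $\mathbb R^d\times U$.

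Let $r(x)$ be the largest radius of a ball in $K$ which contains $x\in\partial K$. For a Borel set $A\subset\mathrm{Nor}(K)$, let $A_{-\varepsilon}$ consist of the points $x-su$ with $(x,u)\in A$ and $0<s<\min(r(x),\varepsilon)$. Formula (3) of Khmaladze and Weil (2008), which comes from Sangwine-Yager (1994) and Hug et al. (2004), is

$$\mu_d(A_{-\varepsilon})=\frac1d\sum_{j=1}^d\binom dj(-1)^{j-1}\int_A\min(r(x),\varepsilon)^j\,\Theta_{d-j}(K;\mathrm d(x,u)).\tag{4}$$

If $r(x)\ge\varepsilon$ on $A$, it becomes

$$\mu_d(A_{-\varepsilon})=\frac1d\sum_{j=1}^d\binom dj(-1)^{j-1}\varepsilon^j\,\Theta_{d-j}(K;A).\tag{5}$$

With $T_t(x,u)=(x+tu,u)$, their Lemma 1 states that, for $t\ge-r(K)$ and $0\le j\le d-1$,

$$\Theta_j(K_t;T_tA)=\sum_{i=0}^j\binom ji t^{j-i}\,\Theta_i(K;A).\tag{6}$$

Some cases of these identities force the reach to be large, for simple reasons. We record them because they mark the limits of our examples.

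**Lemma 1** *Let $E=B$ and $0<\rho<r^*$. Each of the following conditions implies $r(K)\ge\rho$.*

(a) *Formula* (3) *holds for $j=1$ and $t=-\rho$.*

(b) *Formula* (6) *holds for $A=\mathrm{Nor}(K)$, $t=-\rho$ and one $j\in\{0,1\}$.*

(c) *Formula* (5) *holds for all Borel sets $A$ and all $\varepsilon\le\rho$.*

*Proof* We have $h_{K_{-s}}+s\le h_K$. By continuity, equality almost everywhere on $S^{d-1}$ implies $r(K)\ge s$.

Since $\Theta_1=d\,v_1$ is the integral of the support function, this equality holds for $s=\rho$ as soon as $\Theta_1(K_{-\rho})\ge\Theta_1(K)-\rho\,\Theta_0(K)$. This covers (a), and (b) with $j=1$. For $j=0$, note that the equality holds in the direction of each pair in $\mathrm{Nor}(K_{-\rho})\cap T_{-\rho}\mathrm{Nor}(K)$. By (b), these directions have full measure.

For (c), let $s<\rho$ and $A=\{(x,u):r(x)<s\}$. By (4), the left side of (5) is constant for $\varepsilon\in[s,\rho]$. The polynomial on the right is therefore constant, and $\Theta_0(K;A)=0$. So almost every supporting hyperplane touches a ball of radius $s$ contained in $K$, which gives $r(K)\ge s$. □

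We now describe the construction, for a general gauge $E$. Choose a polytope $P$ with $\dim P\le d-2$, points $p_1,p_2\in\partial E$, and non-decreasing functions $\lambda_1,\lambda_2:[0,1]\to[0,\infty)$. Put $\lambda_i(\tau)=0$ for $\tau<0$, and let

$$x_i(\tau)=(1+\lambda_i(\tau))p_i,\qquad E^\tau=\mathrm{conv}\big(E\cup\{x_1(\tau),x_2(\tau)\}\big).$$

We assume throughout that

$$[x_1(1),x_2(1)]\cap E\ne\emptyset.\tag{7}$$

Since $0\in E$, the segment $[x_1(\tau),x_2(\tau)]$ then meets $E$ for every $\tau\le1$. The *cap bodies* $E^\tau$ increase with $\tau$, and so do the open sets

$$U_i(\tau)=\{u\in S^{d-1}:\langle x_i(\tau),u\rangle>h_E(u)\}.$$

By (7), $U_1(\tau)$ and $U_2(\tau)$ are disjoint. We write $U(\tau)$ for their union. Thus

$$h_{E^\tau}(u)=h_E(u)+\sum_{i=1}^2\big(\langle x_i(\tau),u\rangle-h_E(u)\big)_+.\tag{8}$$

For $t\le1$, let $C(t)$ be the compact convex set with support function $\int_t^1h_{E^\tau}\,\mathrm d\tau$, and define

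$$K=P+C(0).\tag{9}$$

**Lemma 2** *The body* (9) *satisfies $K_{-t}=P+C(t)$ for all $t\le1$, and its inradius is $1$. If $\lambda_1(\tau)>0$ for all $\tau>0$, then no $tE$ with $t>0$ is a summand of $K$.*

*Proof* For $t\le0$ the formula is clear. Let $0<t<1$ and $M=P+C(t)$. Then

$$h_K-h_M-th_E=\int_0^t(h_{E^\tau}-h_E)\,\mathrm d\tau\ \ge0,\tag{10}$$

with equality outside $U(t)$. Hence $M\subset K_{-t}$, and every $z\in K_{-t}$ satisfies $\langle z,u\rangle\le h_M(u)$ for $u\notin U(t)$.

On $U_i(t)$ we have $h_{E^\tau}=\langle x_i(\tau),\cdot\rangle$ for all $\tau\ge t$. Therefore

$$h_M=h_{P+z_i}\quad\text{on }U_i(t),\qquad z_i=\int_t^1x_i(\tau)\,\mathrm d\tau.\tag{11}$$

So every boundary point of $M$ which has a normal in $U_i(t)$ lies in $P+z_i$.

Suppose that $z\in K_{-t}\setminus M$. The affine hulls of $\{z\}\cup(P+z_i)$, $i=1,2$, have dimension at most $d-1$. Choose an interior point $y$ of $M$ outside both. The segment $[y,z]$ crosses $\partial M$ at a point $x$ which lies in neither of the sets $P+z_i$. An outer normal $u$ at $x$ is thus outside $U(t)$. But $\langle z,u\rangle>\langle x,u\rangle=h_M(u)$, a contradiction. Hence $K_{-t}=M$.

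Next, $P\subset K_{-1}\subset\bigcap_{t<1}(P+C(t))=P$. As $P$ has no interior points, $r^*=1$. Finally, if $\lambda_1>0$ on $(0,1]$, then the inequality (10) is strict at any normal of $E$ at $p_1$, for all $0<t\le1$. Thus $K_{-t}+tE\ne K$. □

**Lemma 3** *Let $H$ be a subspace of dimension $k\ge2$, with mixed volume $V^H$. Then*

$$\mu_k(E^\tau|H)-\mu_k(E|H)=\frac1k\sum_{i=1}^2\int\big(\langle x_i(\tau),u\rangle-h_E(u)\big)_+\,S(\mathrm du),\tag{12}$$

*where $S$ is the surface area measure of $E|H$ in $H$. For $1\le j\le k$ and $t\le1$,*

$$V^H\big((C(t)|H)[j],(E|H)[k-j]\big)=j\int_t^1(\tau-t)^{j-1}\mu_k(E^\tau|H)\,\mathrm d\tau.\tag{13}$$

*Proof* Write $F=E|H$ and $F^\tau=E^\tau|H$. For $x\in H$, the set $\mathrm{conv}(F\cup\{x\})\setminus F$ has volume $\frac1k\int(\langle x,u\rangle-h_F(u))_+S(\mathrm du)$. For a polytope $F$ this is the sum over the pyramids on the facets visible from $x$, and the general case follows by approximation.

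The segment between the two projected apexes meets $F$. Hence $F^\tau$ is the union of the two sets $\mathrm{conv}(F\cup\{x_i(\tau)|H\})$, which gives "$\le$" in (12). By (8), the right side of (12) equals $V^H(F^\tau,F[k-1])-\mu_k(F)$. Monotonicity of mixed volumes gives "$\ge$". This proves (12) and also

$$V^H(F^\tau,F[k-1])=\mu_k(F^\tau).$$

Using monotonicity once more, we get

$$V^H(F^{\tau_1},\dots,F^{\tau_j},F[k-j])=\mu_k\big(F^{\max\tau_i}\big).$$

Mixed volumes are multilinear and continuous, so the left side of (13) is the integral of this expression over $[t,1]^j$. That integral is the right side of (13). □

For $E=B$, we denote by $a_k(\lambda)$ the volume of a single cap on the $k$-dimensional unit ball, with apex at distance $1+\lambda$ from the centre. By (12),

$$a_k(\lambda)=\gamma_k\int_0^\pi\big((1+\lambda)\cos\alpha-1\big)_+\sin^{k-2}\alpha\,\mathrm d\alpha,\qquad k\ge2,$$

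with constants $\gamma_k>0$. Each $a_k$ is an increasing homeomorphism of $[0,\infty)$. Where the integrand is positive we have $\sin^2\alpha\le2\lambda$, and therefore

$$a_{k+1}(\lambda)\le\frac{\gamma_{k+1}}{\gamma_k}\min\big(1,\sqrt{2\lambda}\big)\,a_k(\lambda).\tag{14}$$

## 3 The possible remainders

In this section $E=B$.

**Theorem 1** *Let $d\ge3$, $\rho>0$ and $D:[0,\rho]\to\mathbb R$. The following statements are equivalent.*

(a) *$D=D_K$ on $[0,\rho]$ for some convex body $K\subset\mathbb R^d$ with inradius greater than $\rho$.*

(b) *The same holds for a body which in addition has $r(K)=0$.*

(c) *There are a constant $c\ge0$ and a function $\varphi:[0,\rho]\to\mathbb R$ such that $\varphi(0)\ge0$, the function $\varphi(t)+ct$ is non-decreasing, and*

$$D(t)=\int_0^t(t-\tau)\varphi(\tau)\,\mathrm d\tau.$$

*For $d=2$, statement* (a) *is equivalent to* (c) *with $c=0$.*

*Proof* Clearly (b) implies (a). Assume (a), and choose $\rho<\rho'<r^*$. Definition (2) makes sense for all $t<r^*$, and $D_K(t)=0$ for $t\le0$. The function $\mu_d(K_{-t})$ has derivative $-\sigma(t)$, where $\sigma(t)=\Theta_{d-1}(K_{-t})$ is the surface area.

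The full system of inner and outer parallel bodies is concave:

$$(1-\alpha)K_s+\alpha K_t\subset K_{(1-\alpha)s+\alpha t},\qquad s,t>-r^*,\quad 0\le\alpha\le1.$$

By the Brunn–Minkowski theorem for surface area, $f=\sigma^{1/(d-1)}$ is concave on $(-\infty,r^*)$ (Schneider, 1993, Sects. 3.1, 6.4 and 6.5). In particular, $f$ is Lipschitz on $[-1,\rho']$. For $t$ and $t+s$ in this interval,

$$\sigma(t+s)\le\big(f(t)+f'(t+)s\big)^{d-1}\le\sigma(t)+\sigma'(t+)s+c's^2,$$

with a constant $c'$. So $\sigma(t)-c't^2$ is concave there.

Now $D_K'$ differs from $-\sigma$ by a polynomial. It is therefore Lipschitz on $[-1,\rho']$, and $D_K'(t)+ct^2/2$ is convex for some $c\geq0$. Let $\varphi$ be the right derivative of $D_K'$. Then $\varphi(t)+ct$ is non-decreasing. Since $\varphi=0$ on $[-1,0)$, we get $\varphi(0)\ge0$. This proves (c). For $d=2$, the function $\sigma$ is concave and the polynomial is affine, so that $c=0$ will do.

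Assume now (c), with $d\ge3$. Since $D_{sK}(t)=s^dD_K(t/s)$, we may suppose $\rho<1$. Extend $\varphi$ to $[0,1]$ by the constant $\varphi(\rho)$. Let $e_1,\dots,e_d$ be the standard basis and let $\ell\ge1$. We use the body (9) with

$$P=\sum_{i=1}^{d-2}[0,\ell e_i],\qquad p_1=e_d,\qquad p_2=e_1.$$

We first compute its remainder for arbitrary $\lambda_1,\lambda_2$ satisfying (7).

For $I\subset\{1,\dots,d-2\}$, let $H_I$ be the orthogonal complement of $\{e_i:i\in I\}$. Adding the segments one at a time gives

$$\mu_d(P+C(t))=\sum_I\ell^{|I|}\mu_{d-|I|}(C(t)|H_I).$$

The first apex lies in every $H_I$. The second lies in $H_I$ if $1\notin I$, and projects to the origin otherwise. Lemmas 2 and 3 therefore give, for all $t\le1$,

$$\mu_d(K_{-t})=\mu_d\big(P+(1-t)B\big)+\sum_{k=2}^dk\int_t^1(\tau-t)^{k-1}A_k(\tau)\,\mathrm d\tau,\tag{15}$$

where

$$A_k(\tau)=\ell^{d-k}\left[\binom{d-2}{d-k}a_k(\lambda_1(\tau))+\binom{d-3}{d-k}a_k(\lambda_2(\tau))\right].$$

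If the lower limit of integration in (15) is replaced by $0$, the right side becomes a polynomial in $t$. This changes nothing for $t\le0$, so the polynomial is $p_K(-t)$. Subtracting it, we find for $0\le t\le 1$

$$D_K(t)=\sum_{k=2}^d(-1)^kk\int_0^t(t-\tau)^{k-1}A_k(\tau)\,\mathrm d\tau=\int_0^t(t-\tau)\varphi_K(\tau)\,\mathrm d\tau,$$

with

$$\varphi_K(t)=2\ell^{d-2}a_2(\lambda_1(t))+\sum_{k=3}^d(-1)^kk(k-1)(k-2)\int_0^t(t-\tau)^{k-3}A_k(\tau)\,\mathrm d\tau.\tag{16}$$

It remains to achieve $\varphi_K=\varphi$. Let $\mathcal L$ be the set of $1$-Lipschitz functions $\psi$ on $[0,1]$ with $\psi(0)=0$. It is convex and compact in the uniform norm. For $\psi\in\mathcal L$, define the function $\lambda_1$ and the constant $\lambda_2$ on $[0,1]$ by

$$2\ell^{d-2}a_2(\lambda_1(t))=\varphi(t)+(c+2)t+\psi(t),\qquad 6\ell^{d-3}a_3(\lambda_2)=c+2.\tag{17}$$

The right side of the first equation is non-negative, strictly increasing and at most $\varphi(1)+c+3$. So $\lambda_1$ is increasing, and it is positive on $(0,1]$. As $\ell\to\infty$, $\lambda_1(1)$ tends to $0$ uniformly in $\psi$, while $\lambda_2$ stays bounded. Condition (7) here reads

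$$(1+\lambda_1(1))^{-2}+(1+\lambda_2)^{-2}\ge1,$$

and so it holds for all $\psi$ once $\ell$ is large.

In (16), the term containing $a_3(\lambda_2)$ equals $-(c+2)t$. Hence

$$\varphi_K=\varphi+\psi+R\psi,$$

where $R\psi$ collects the terms with $a_k(\lambda_1)$, $k\ge3$, and those with $a_k(\lambda_2)$, $k\ge4$. By (14) and (17),

$$\ell^{d-k}a_k(\lambda_1(\tau))=O(\ell^{2-k}),\qquad \ell^{d-k}a_k(\lambda_2)=O(\ell^{3-k}),$$

uniformly in $\tau$ and $\psi$. Thus $R\psi$ vanishes at $0$ and has Lipschitz constant $O(1/\ell)$.

Fix $\ell$ so large that (7) holds and $-R$ maps $\mathcal L$ into itself. This map is continuous, since the functions $a_k\circ a_2^{-1}$ are uniformly continuous on bounded intervals. Schauder's theorem gives a $\psi$ with $\psi=-R\psi$. For this $\psi$ we have $\varphi_K=\varphi$, and Lemma 2 gives $r^*=1>\rho$ and $r(K)=0$. This proves (b).

For $d=2$ and $c=0$, take $P=\{0\}$, $\lambda_2=0$ and $2a_2(\lambda_1)=\varphi$. The same computation gives $\varphi_K=\varphi$, and hence (a). □

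For $d\ge3$, every $C^3$ function with $D(0)=D'(0)=0\le D''(0)$ is thus a remainder. The choice $D=-t^3$ violates Matheron's inequality in every such dimension. Smooth functions which are flat on a closed set show that the zero set of $D_K$ can be any closed subset of $[0,\rho]$ containing $0$. The choice $D=0$ refutes Matheron's conjecture on summands, and the next section strengthens this case.

## 4 Polynomial behaviour without interior reach

If $P$ is a segment, a single differential equation makes all but one of the formulas (3) hold at once.

**Theorem 2** *Let $d\ge3$, and let the gauge $E\subset\mathbb R^d$ be any convex body. There are a convex body $K$ and a segment $L$ with the following properties, where $K'=L+E$.*

(a) *$K$ has inradius $1$, and no $tE$ with $t>0$ is a summand of $K$.*

(b) *$v_j(K_t)=v_j(K'_t)$ for all $t\ge-1$ and all $j\ne1$, and $v_1(K)=v_1(K')$.*

*In particular, $K$ satisfies* (3) *for all $t\ge-1$ and all $j\neq1$. If $E=B$, then $K$ can be chosen with $C^1$ boundary and arbitrarily close to $B$ in the Hausdorff metric.*

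*Proof* Let $p_1$ be a regular boundary point of $E$, with normal $u_1$, and let $e\perp u_1$ be a unit vector. Put $H=e^\perp$. Choose $p_2\in\partial E$ such that $p_2|H$ is an interior point of $E|H$, for instance on the ray through $e$.

The segment $[p_1,p_2]$ meets the interior of $E$. Otherwise it would lie in a supporting hyperplane. This hyperplane would have the normal $u_1\in H$, and $p_2|H$ would be a boundary point of $E|H$. We can therefore fix $\delta>0$ so small that, whenever $\lambda_1,\lambda_2\le\delta$, condition (7) holds and $(1+\lambda_2)p_2$ projects into $E|H$.

For such values of $\lambda_1,\lambda_2$, let $a(\lambda_1,\lambda_2)$ be the volume which the two caps add to $E$. Let $b(\lambda_1)$ be the $(d-1)$-volume which they add to $E|H$; it does not depend on $\lambda_2$. Both functions are continuous and non-decreasing. Since $u_1\in H$, the function $b$ is strictly increasing, and $b(0)=0$. Put

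$$\ell=\frac{d\,a(\delta,\delta)}{b(\delta)},\qquad P=[0,\ell e],\qquad\lambda_2(\tau)=\delta\tau\quad(0\le\tau\le1),$$

and consider the equation

$$y'(\tau)=\frac d\ell\,a\big(b^{-1}(y(\tau)),\delta\tau\big),\qquad y(0)=0.\tag{18}$$

Its right side is continuous on $[0,1]\times[0,b(\delta)]$ and takes values in $[0,b(\delta)]$. By Peano's theorem there is a solution on all of $[0,1]$. It satisfies $y'(\tau)>0$ for $\tau>0$, because the second cap then has positive volume.

Put $\lambda_1=b^{-1}\circ y$ and let $K$ be the body (9). Lemma 2 gives (a).

Extend $y$ by $0$ to negative arguments, and write $\beta=\mu_{d-1}(E|H)$. Then

$$\mu_d(E^\tau)=\mu_d(E)+\frac\ell d\,y'(\tau),\qquad\mu_{d-1}(E^\tau|H)=\beta+y(\tau).$$

Since $P$ is a segment, we have for $j\ge1$

$$v_j(P+C(t))=v_j(C(t))+\frac{j\ell}d\,V^H\big((C(t)|H)[j-1],(E|H)[d-j]\big).$$

For $j\ge2$ and $t\le1$, Lemmas 2 and 3 now give

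$$\begin{aligned}v_j(K_{-t})={}&(1-t)^j\mu_d(E)+\frac{j\ell}d(1-t)^{j-1}\beta\\&+\frac{j\ell}d\int_t^1\Big[(\tau-t)^{j-1}y'(\tau)+(j-1)(\tau-t)^{j-2}y(\tau)\Big]\mathrm d\tau.\end{aligned}$$

The integrand is the derivative of $(\tau-t)^{j-1}y(\tau)$. Hence

$$v_j(K_{-t})=(1-t)^j\mu_d(E)+\frac{j\ell}d(1-t)^{j-1}\big(\beta+y(1)\big).$$

This equals $v_j(L+(1-t)E)=v_j(K'_{-t})$ for $L=[0,\ell'e]$ with $\ell'=\ell(1+y(1)/\beta)$. For $j=1$, the same lemmas give

$$v_1(K_{-t})=(1-t)\mu_d(E)+\frac\ell d\big(\beta+y(1)-y(t)\big)=v_1(K'_{-t})-\frac\ell d\,y(t).$$

As $y(0)=0$, and the case $j=0$ is trivial, (b) follows. The body $K'$ satisfies (3) for all $t\ge-1$, so $K$ does for $j\ne1$.

Let now $E=B$. Then $a(\delta,\delta)=2a_d(\delta)$ and $b(\delta)=a_{d-1}(\delta)$. By (14), $\ell=O(\sqrt\delta)$, and so $K\to B$ as $\delta\to0$.

If $u,u'$ are unit normals at the same boundary point of $K$, then $h_K(u+u')=h_K(u)+h_K(u')$. By subadditivity, the same identity holds for $h_{E^\tau}$ for almost all $\tau\in(0,1)$. Since $E^\tau\to B$ as $\tau\to0$, we get $\|u+u'\|=2$, that is, $u=u'$. All boundary points of $K$ are therefore regular, and $\partial K$ is of class $C^1$. □

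The exception $j=1$ cannot be removed, by Matheron's theorem. For the ball, Lemma 1(a) and Theorem 2 together give a complete answer. If $d\ge3$, a selection of the formulas (3), assumed for $-\rho\le t\le0$ with $0<\rho<r^*$, forces $r(K)\ge\rho$ if and only if it includes $j=1$, the formula for the mean width.

The body of Theorem 2 has inradius $1$, and $-1$ is a root of multiplicity $d-1$ of its Steiner polynomial relative to $E$. Saorín Gómez and Yepes Nicolás (2015) showed, for a particular gauge, that these properties do not characterize the sausages $L+E$. Theorem 2 shows this for every gauge, including the ball.

The cancellation can be confined to an arbitrarily small part of the normal bundle.

**Theorem 3** *Let $d\ge3$ and $E=B$, and let $G\subset\mathbb R^d\times S^{d-1}$ be open and non-empty. There is a convex body $K$ with $C^1$ boundary, inradius $1$ and $r(K)=0$ which has the following property. If a Borel set $A\subset\mathrm{Nor}(K)$ contains $G\cap\mathrm{Nor}(K)$ or is disjoint from it, then* (5) *holds for $0<\varepsilon<1$, and* (6) *holds for $t>-1$ and $2\le j\le d-1$.*

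*Proof* After a translation, $G$ contains a pair $(p_1,p_1)$. Choose a unit vector $e\perp p_1$, and a unit vector $p_2\notin e^\perp$ with $(p_2,p_2)\in G$. Construct $K$ from these data as in Theorem 2.

As $\delta\to0$, the closure $W$ of $U(1)$ shrinks to $\{p_1,p_2\}$. Also $K\to B$, so that $\|x-u\|\to0$ uniformly over $(x,u)\in\mathrm{Nor}(K)$. For small $\delta$, every $(x,u)\in\mathrm{Nor}(K)$ with $u\in W$ therefore lies in $G$.

Suppose first that $A\cap G=\emptyset$. On the open set $S^{d-1}\setminus W$, the support functions of $K_t$ and $(P+B)_t$ agree for all $t>-1$. Hence (6) for $K$ and $A$ follows from (6) for $P+B$, a body of interior reach $1$. Moreover, $(x,u)\in A$ implies $x\in P+u$. Since $P+B\subset K$, this gives $r(x)\ge1$, and (5) follows.

Next let $A=\mathrm{Nor}(K)$. Then (5) is (3) with $j=d$. For (6), only negative parameters need attention, so consider $K_{-t}$ with $0<t<1$. If $(x,u)\in\mathrm{Nor}(K_{-t})$ and $u\notin U(t)$, then equality in (10) gives $(x+tu,u)\in\mathrm{Nor}(K)$. Over $U_i(t)$, by (11), the support measures of $K_{-t}$ are those of a segment, and these vanish for $j\ge2$. Thus

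$$\Theta_j\big(K_{-t};T_{-t}\mathrm{Nor}(K)\big)=\Theta_j(K_{-t}),\qquad j\ge2,$$

and (6) follows from Theorem 2.

Both identities are additive in $A$. The sets containing $G\cap\mathrm{Nor}(K)$ are now covered by taking complements. □

Given finitely many subsets of $\mathbb R^d\times S^{d-1}$ with nowhere dense boundaries, we can choose a connected open set $G$ which avoids all the boundaries. Each of the subsets then contains $G$ or misses it. So the validity of (5), and of (6) for $j\ge2$, on such a finite class prescribed in advance does not imply positive reach. By Lemma 1, Theorem 3 cannot be extended to $j\le1$, and (5) cannot be extended to all Borel sets.

## 5 Inner shells and estimators for support measures

Let $\Xi_n$ be the process of signed distances from the points of $\Psi_n$ to $\partial K$, taken negative inside $K$. It records the counts in all shells around $\partial K$. The estimators in Sect. 5 of Khmaladze and Weil (2008), with $A=\mathrm{Nor}(K)$, are functions of $\Xi_n$. It is a Poisson process on $\mathbb R$, with

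$$\mathbb E\,\Xi_n((0,t])=nc_+\mu_d(K_t\setminus K),\qquad\mathbb E\,\Xi_n((-t,0])=nc_-\mu_d(K\setminus K_{-t}).$$

The results below concern $\Xi_n$ only, and not procedures which use the positions of the points.

**Corollary 1** *For $d\ge3$ there are convex bodies $K,K'$ with $C^1$ boundaries, $r(K)=0$ and $r(K')=1$, for which $\Xi_n$ has the same distribution, whatever $n$, $c_+$ and $c_-$ are. For $d=2$ and known $c_+,c_->0$, the distribution of $\Xi_n$ determines $r(K)$.*

*Proof* The first assertion follows from Theorem 2 with $E=B$ and $j=d$. In the plane, the distribution of $\Xi_n$ determines $r^*$ and $D_K$. If $D_K=0$ on $[0,\rho]$ with $0<\rho<r^*$, differentiation gives (3) for $j=1$ and $t=-\rho$. By Lemma 1, $r(K)$ is thus the supremum of all $\rho\in[0,r^*)$ such that $D_K=0$ on $[0,\rho]$. □

For $c_+>0$, Theorem 7 of Khmaladze and Weil gives estimators of all $\Theta_j(K)$ with mean square error $O(n^{-1})$. We close with an elementary argument showing that inner shells allow no such result. Let $\mathcal K_R$ be the class of convex bodies with $B\subset K\subset RB$.

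**Theorem 4** *Let $d\ge2$, $c_+=0$ and $c_-=1$, and let $R$ be sufficiently large, depending on $d$. There are constants $0<c_1<c_2$ such that, for all large $n$,*

$$c_1n^{-2/3}\le\inf_{\hat\Theta}\sup_{K\in\mathcal K_R}\mathbb E\big[\hat\Theta-\Theta_{d-1}(K)\big]^2\le c_2n^{-2/3},$$

*where the infimum is over all estimators based on $\Xi_n$. For $1\le j\le d-2$, no estimator of $\Theta_j(K)$ based on $\Xi_n$ is consistent at every $K\in\mathcal K_R$.*

*Proof* The intensity of $\Xi_n$ at $-t$ is $n\sigma(t)$, where $\sigma(t)=\Theta_{d-1}(K_{-t})$. For $K\in\mathcal K_R$ and $0\le t\le1$ we have $(1-t)K\subset K_{-t}\subset K$. Hence $(1-t)^{d-1}\sigma(0)\le\sigma(t)\le\sigma(0)$. The estimator $\Xi_n((-\varepsilon,0])/(n\varepsilon)$ therefore has bias $O(\varepsilon)$ and variance $O(1/(n\varepsilon))$, uniformly on $\mathcal K_R$. The choice $\varepsilon=n^{-1/3}$ gives the upper bound.

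For the lower bound, compare $Q=[-1,1]^d$ with $Q'=(1-s)Q+sB$. We have $v_j(Q)=2^j\kappa_{d-j}$, where $\kappa_k$ is the volume of the $k$-dimensional unit ball. Consequently,

$$\Theta_{d-1}(Q)-\Theta_{d-1}(Q')=d(d-1)2^{d-2}(4-\pi)\,s+O(s^2).$$

For $t\ge s$, the inner parallel bodies of $Q$ and $Q'$ at distance $t$ coincide. For $t\le s$, both lie between $(1-s)Q$ and $Q$. The Hellinger affinity of the two distributions of $\Xi_n$ is thus

$$\exp\Big(-\frac n2\int_0^s\big(\sqrt{\sigma_Q(t)}-\sqrt{\sigma_{Q'}(t)}\big)^2\,\mathrm dt\Big)=\exp\big(-O(ns^3)\big).$$

For $s=n^{-1/3}$ it is bounded away from zero, and Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives the lower estimate.

Finally, let $M$ be the cap body of $B$ with a single cap and with volume $2^d$, and take $R$ so large that $Q,M\in\mathcal K_R$. By Lemma 2, $M_{-t}=(1-t)M$, and clearly $Q_{-t}=(1-t)Q$. So $\Xi_n$ has the same distribution for $M$ and for $Q$. But Lemma 3 gives $v_j(M)=2^d$ for $j\ge1$, whereas $v_j(Q)=2^j\kappa_{d-j}<2^d$ for $j\le d-2$. □

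## References

Hernández Cifre, M. A., Saorín, E. (2010). On the volume of inner parallel bodies. *Advances in Geometry*, *10*, 275–286.

Heveling, M., Hug, D., Last, G. (2004). Does polynomial parallel volume imply convexity? *Mathematische Annalen*, *328*, 469–479.

Hug, D., Last, G., Weil, W. (2004). A local Steiner-type formula for general closed sets and applications. *Mathematische Zeitschrift*, *246*, 237–272.

Hug, D., Last, G., Weil, W. (2006). Polynomial parallel volume, convexity and contact distributions of random sets. *Probability Theory and Related Fields*, *135*, 169–200.

Khmaladze, E., Weil, W. (2008). Local empirical processes near boundaries of convex bodies. *Annals of the Institute of Statistical Mathematics*, *60*, 813–842.

Larson, S. (2016). A bound for the perimeter of inner parallel bodies. *Journal of Functional Analysis*, *271*, 610–619.

Matheron, G. (1978). La formule de Steiner pour les érosions. *Journal of Applied Probability*, *15*, 126–135.

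Sangwine-Yager, J. R. (1978). *Inner parallel bodies and geometric inequalities*. Ph.D. thesis, University of California, Davis.

Sangwine-Yager, J. R. (1994). A representation for volume involving interior reach. *Mathematische Annalen*, *298*, 1–5.

Saorín Gómez, E., Yepes Nicolás, J. (2015). Linearity of the volume. Looking for a characterization of sausages. *Journal of Mathematical Analysis and Applications*, *421*, 1081–1100.

Schneider, R. (1993). *Convex bodies: the Brunn–Minkowski theory*. Cambridge: Cambridge University Press.

Scholtes, S. (2013). On hypersurfaces of positive reach, alternating Steiner formulae and Hadwiger's problem. arXiv:1304.4179.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.
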